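\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\gap}{\mathbf{gap}}

\title{Stochastic Frank-Wolfe: Unified Analysis from One Weighted Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frank-Wolfe method solves constrained problems without projections, and on large problems it is run with an estimate of the gradient. Nazykov et al.\ (2024) showed that one parametric assumption on this estimate yields convergence rates for variance-reduced, coordinate and compressed variants, for both convex and non-convex objectives. We give a short proof of their two main theorems, under the same assumptions and for the same step sizes. The proof sums three scalar inequalities with common weights and substitutes each sum into the next. Unit weights give the non-convex theorem. Discounting weights give the convex one, because after discounting no squared step size exceeds the last. The argument needs neither a Lyapunov recursion nor lemmas for solving one. All constants are explicit, and the noise term of the convex bound improves for short runs.
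\end{abstract}

\section{INTRODUCTION}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\X} f(x),
\end{equation}
where $f$ is smooth and $\X\subset\R^m$ is convex and compact. On many sets used in machine learning, minimizing a linear function costs much less than projecting. The method of \citet{frank1956} exploits this; see \citet{jaggi2013} and the survey by \citet{braun2022}. When the gradient is also costly, it is replaced by a random estimate $g^k$. Starting from $x^0\in\X$, with deterministic step sizes $\eta_k\in(0,1]$, one iterates
\begin{equation}\label{eq:sfw}
s^k\in\arg\min_{s\in\X}\langle g^k,s\rangle,
\qquad
x^{k+1}=x^k+\eta_k(s^k-x^k).
\end{equation}

At first each estimator received its own analysis \citep{hazan2016,reddi2016,mokhtari2020,negiar2020,beznosikov2024}. Then \citet{nazykov2024} isolated two recursive inequalities that hold for many estimators, biased or not, and derived from them one convex and one non-convex theorem. For each theorem they split off the gradient error with a free parameter, derive a recursion for a Lyapunov function, and optimize the parameter at the end. In the convex case the recursion is solved by three further lemmas, adapted from \citet{stich2019}. More recently, \citet{nandhan2026} carried the framework over to boosted Frank-Wolfe, keeping the Lyapunov function and the optimized parameter. This raises the question of the present paper:
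\begin{quote}
\emph{Can both unified theorems be obtained, with no loss in any parameter, from a single direct calculation?}
\end{quote}

\subsection{Our contribution}

\noindent$\bullet$ \textbf{One calculation for both cases.}
The inequalities that govern \eqref{eq:sfw} are triangular: an auxiliary variance drives the gradient error, the gradient error drives the objective, and nothing feeds back. We sum each inequality over the whole run and substitute (Lemma~\ref{lem:sum}). The two theorems correspond to two choices of weights in this sum.

\smallskip
\noindent$\bullet$ \textbf{No phase-by-phase analysis.}
The convex theorem uses step sizes that are first constant and then decreasing. Once discounted, their squares form a non-decreasing sequence, so each can be replaced by the last. This reduces the convex case to the constant-step calculation and removes all three lemmas on sequences.

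\smallskip
\noindent$\bullet$ \textbf{Full strength.}
We allow bias, irreducible noise, inexact initialization and every horizon $K\ge1$. In the convex case we bound the whole quantity $r_{K+1}$ of \citet{nazykov2024}, including the estimator errors. The factor $\sqrt{K/(K+d)}$ in their noise term becomes $K/(K+d)$.

\smallskip
Section~\ref{sec:comparison} compares the proofs and credits the earlier ideas that we use.

\subsection{Technical preliminaries}

\textbf{Notations.} The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are Euclidean. We write $\EE$ for the full expectation and $\EE_k$ for the expectation over the randomness of iteration $k$, given the past. We put $f^*=\min_{\X}f$ and $\Delta_0=f(x^0)-f^*$. The Frank-Wolfe gap is
\[
\gap(x)=\max_{y\in\X}\langle\nabla f(x),x-y\rangle .
\]

\begin{assumption}\label{as:smooth}
For some $L>0$ and all $x,y\in\X$ we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.
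\end{assumption}

\begin{assumption}\label{as:convex}
For all $x,y\in\X$ we have $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle$.
\end{assumption}

\begin{assumption}\label{as:set}
$\X$ is a compact convex set whose diameter is at most $D$, where $D>0$.
\end{assumption}

Convexity (Assumption~\ref{as:convex}) is used only through $\gap(x)\ge f(x)-f^*$, which follows by taking $y$ to be a minimizer.

\section{MAIN THEOREMS}

We recall the condition on the estimator and then state the two convergence results with explicit constants.

\subsection{Unified assumption}

\begin{assumption}[{\citealp[Assumption 2.1]{nazykov2024}}]\label{as:key}
For some $A,B,C,E\ge0$, some $\rho_1,\rho_2\in(0,1]$ and some random variables $\sigma_k$, the iterates \eqref{eq:sfw} satisfy, for $k\ge1$,
\begin{align*}
\EE_k\|g^k-\nabla f(x^k)\|^2&\le(1-\rho_1)\|g^{k-1}-\nabla f(x^{k-1})\|^2+A\sigma_{k-1}^2+B\eta_{k-1}^2D^2+C,\\
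\EE_k\,\sigma_k^2&\le(1-\rho_2)\sigma_{k-1}^2+E\eta_{k-1}^2D^2 .
\end{align*}
\end{assumption}

The rates depend on these constants through the noise level $C/\rho_1$ and through
\[
d=\frac{2}{\min(\rho_1,\rho_2)}\ge2,
\qquad
Q=\frac{B\rho_2+AE}{\rho_1\rho_2}.
\]
We take $g^0$ and $\sigma_0$ square integrable, since otherwise the bounds below are infinite. We also take $A,B>0$. This costs nothing: the assumption survives any increase of $A$ and $B$, and an increase that changes $\sqrt Q$ by at most $L$ affects only the absolute constant in front of $L$.

\subsection{Convergence results}

Let $\eta$ denote the last step size of the run. Both theorems are phrased in terms of
\[
r_k=f(x^k)-f^*+M_1\|g^k-\nabla f(x^k)\|^2+M_2\sigma_k^2,
\]
where the positive coefficients are
\begin{equation}\label{eq:M}
M_1=\frac{1}{2\rho_1H},
\qquad
M_2=\frac{A}{\rho_1\rho_2H},
\qquad
H=\sqrt Q+\frac{1}{\eta D}\sqrt{\frac{C}{\rho_1}}.
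\end{equation}
As in \citet{nazykov2024}, they depend on the horizon only when $C>0$.

\medskip
\noindent\textbf{Convex case.} Here the guarantee concerns the last iterate.

\begin{theorem}\label{th:convex}
Suppose that Assumptions~\ref{as:smooth}, \ref{as:convex}, \ref{as:set} and~\ref{as:key} hold. Fix $K\ge1$, put $k_0=\lceil K/2\rceil$, and for $0\le k\le K$ let
\[
\eta_k=
\begin{cases}
1/d, & \text{if } K\le d \text{ or } k<k_0,\\
2/(2d+k-k_0), & \text{otherwise.}
\end{cases}
\]
Then, with $\eta=\eta_K$ in \eqref{eq:M},
\[
\EE\, r_{K+1}\le\exp\Big(-\frac{K}{2d}\Big)\EE\, r_0+\frac{8(L+4\sqrt Q)D^2}{K+d}+\frac{16K}{K+d}\,D\sqrt{\frac{C}{\rho_1}} .
\]
\end{theorem}

See Section~\ref{sec:unified} for the proof. Since $K/(K+d)\le\sqrt{K/(K+d)}$, we obtain
\begin{equation}\label{eq:original}
\EE\, r_{K+1}=\cO\bigg(\exp\Big(-\frac{K}{2d}\Big)\EE\, r_0+\frac{LD^2}{K+d}+\frac{D^2\sqrt Q}{K+d}+\sqrt{\frac{KD^2}{K+d}\,\frac{C}{\rho_1}}\bigg),
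\end{equation}
which is Theorem~2.2 of \citet{nazykov2024}.

\medskip
\noindent\textbf{Non-convex case.} Without convexity, progress is measured by the gap.

\begin{theorem}\label{th:nonconvex}
Suppose that Assumptions~\ref{as:smooth}, \ref{as:set} and~\ref{as:key} hold. Fix $K\ge1$ and let $\eta_k=\eta=1/\sqrt K$ for all $k$. Then
\[
\EE\Big[\min_{0\le k<K}\gap(x^k)\Big]
\le\frac1K\sum_{k=0}^{K-1}\EE\gap(x^k)
\le\frac{\EE\, r_0}{\sqrt K}+\frac{(L+4\sqrt Q)D^2}{2\sqrt K}+2D\sqrt{\frac{C}{\rho_1}} .
\]
\end{theorem}

This is also proved in Section~\ref{sec:unified}. Here $M_1$ and $M_2$ appear only on the right and do not increase with $K$. They may therefore be frozen at their values for $K=1$, so that one pair of constants serves every horizon. This gives Theorem~2.3 of \citet{nazykov2024}.

\section{SPECIAL METHODS}

Estimators are commonly initialized with an exact gradient, and then $M_1$ and $M_2$ drop out.

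\begin{corollary}\label{cor:exact}
Let $g^0=\nabla f(x^0)$, $\sigma_0=0$ and $C=0$, and put $\widehat L=L+4\sqrt Q$. In the settings of Theorems~\ref{th:convex} and~\ref{th:nonconvex}, respectively,
\[
\EE f(x^{K+1})-f^*\le\Delta_0\exp\Big(-\frac{K}{2d}\Big)+\frac{8\widehat LD^2}{K+d},
\qquad
\EE\Big[\min_{0\le k<K}\gap(x^k)\Big]\le\frac{2\Delta_0+\widehat LD^2}{2\sqrt K}.
\]
\end{corollary}

Indeed, $r_0=\Delta_0$ and $r_{K+1}\ge f(x^{K+1})-f^*$. By continuity the corollary also holds when $A$ or $B$ is zero. The effect of the estimator is thus to replace $L$ by $\widehat L$ and to set the time scale $d$.

We illustrate this for $f=\frac1n\sum_{i=1}^n f_i$, where each $f_i$ is $L_i$-smooth and $\widetilde L^2=\frac1n\sum_iL_i^2$. Let $b$ be the batch size and $p$ the probability of computing a full gradient. The two methods and their constants are taken from \citet[Section 3.1]{nazykov2024} and play no role in our proofs.

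\medskip
\noindent\textbf{L-SVRG FW.} Assumption~\ref{as:key} holds with $\rho_1=1$, $\rho_2=p/2$, $A=\widetilde L^2/b$, $B=8\widetilde L^2/(pb)$, $C=0$ and $E=8/p$. Hence $d=4/p$ and $\widehat L\le L+20\widetilde L/(p\sqrt b)$.

\medskip
\noindent\textbf{SARAH FW.} Assumption~\ref{as:key} holds with $\rho_1=p$, $\rho_2=1$, $A=C=E=0$ and $B=\widetilde L^2/b$. Hence $d=2/p$ and $\widehat L=L+4\widetilde L/\sqrt{pb}$.

\medskip
The rates for coordinate and distributed estimators follow by the same substitution.

\newpage
\appendix
\part*{Supplementary Material}

\section{COMPARISON AND DETAILS}\label{sec:comparison}

Table~\ref{tab:comparison} sets our argument beside the one in Appendices B.1 and B.2 of \citet{nazykov2024}.

\begin{table}[h]
\centering
\small
\caption{Steps needed to prove the convex and the non-convex theorem.}
\label{tab:comparison}
\smallskip
\begin{tabular}{lll}
\toprule
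\textbf{Step} & \textbf{\citet{nazykov2024}} & \textbf{This paper}\\
\midrule
Descent inequality & two versions, with a free parameter & one, with no parameter\\
Estimator error & two Lyapunov recursions & one sum and a substitution\\
Convex schedule & three lemmas (each phase, then gluing) & inequality \eqref{eq:slow}\\
Final bound & two optimizations of the parameter & one use of AM--GM\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Closest work.}
The assumption, the two theorems and the form of $r_k$ are due to \citet{nazykov2024}. Special cases for SARAH-type estimators, with the same kind of schedule, were proved by \citet{beznosikov2024}. Theorem~4.6 of \citet{nandhan2026} uses a schedule with a single phase. It is stated through the same Lyapunov function and optimized parameter, and its initial error decays polynomially rather than exponentially. The generalized Chung lemma of \citet{ljiang2024} solves scalar recursions for broad classes of step sizes and could shorten the third row of the table. It needs a scalar recursion as input, however, so the other three rows would remain.

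\medskip
\noindent\textbf{Borrowed ideas.}
Lemma~\ref{lem:descent} is the standard descent inequality with an inexact gradient \citep{reddi2016,mokhtari2020,braun2022}. Bounding the estimator error separately from the objective is the approach of \citet{mokhtari2020} and \citet{negiar2020}, who do so at each iteration for particular estimators. Controlling the average gap by the summed squared error is familiar from constant-step non-convex analyses, such as that of \citet{wjiang2024}. Product weights are classical for Frank-Wolfe \citep{freund2016}. The two-phase schedule comes from \citet{stich2019}. The inequality $t(t-2)\le(t-1)^2$ is also used by \citet{nazykov2024}, following Stich, for the decreasing phase.

What we add is to sum the two estimator inequalities with the same weights as the objective, and to bound every discounted squared step by the last one. The constant-step calculation then gives the convex last-iterate bound as well.

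\section{PROOFS}

Throughout this section,
\[
h_k=\EE f(x^k)-f^*,\qquad
G_k=\EE\gap(x^k),\qquad
e_k=\EE\|g^k-\nabla f(x^k)\|^2,\qquad
v_k=\EE\,\sigma_k^2 .
\]
We also put $u_k=M_1e_k+M_2v_k$, so that $\EE\, r_k=h_k+u_k$.

\subsection{Technical facts}

Taking full expectations in Assumption~\ref{as:key} gives
\begin{align}
v_{k+1}-(1-\rho_2)v_k&\le E\eta_k^2D^2,\label{eq:v}\\
e_{k+1}-(1-\rho_1)e_k&\le Av_k+B\eta_k^2D^2+C.\label{eq:e}
\end{align}
In particular, all $v_k$ and $e_k$ are finite. The third inequality comes from the method itself.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:smooth} and~\ref{as:set},
\begin{equation}\label{eq:h}
h_{k+1}-h_k+\eta_kG_k\le\eta_kD\sqrt{e_k}+\tfrac L2\eta_k^2D^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $y\in\X$ attain the maximum in $\gap(x^k)$. The choice of $s^k$ gives $\langle g^k,s^k-y\rangle\le0$, so
\[
\langle\nabla f(x^k),s^k-x^k\rangle+\gap(x^k)
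=\langle\nabla f(x^k),s^k-y\rangle
\le\langle\nabla f(x^k)-g^k,s^k-y\rangle
\le D\|g^k-\nabla f(x^k)\|.
\]
Smoothness on the segment $[x^k,x^{k+1}]\subset\X$ gives
\[
f(x^{k+1})\le f(x^k)+\eta_k\langle\nabla f(x^k),s^k-x^k\rangle+\tfrac L2\eta_k^2D^2 .
\]
Combine the two, take expectations, and use $\EE\|g^k-\nabla f(x^k)\|\le\sqrt{e_k}$.
\end{proof}

\subsection{Unified main theorems}\label{sec:unified}

\begin{lemma}\label{lem:sum}
Suppose that Assumptions~\ref{as:smooth}, \ref{as:set} and~\ref{as:key} hold. Let $w_0,\dots,w_N\in(0,1]$ satisfy $w_N=1$ and
\begin{equation}\label{eq:weights}
w_k\ge\big(1-\tfrac1d\big)w_{k+1},
\qquad
w_{k+1}\eta_k^2\le\eta^2
\qquad(0\le k<N).
\end{equation}
Then
\[
\sum_{k<N}w_{k+1}(h_{k+1}-h_k+\eta_kG_k)\le w_0u_0-u_N+N\eta^2D^2\big(\tfrac L2+2H\big).
\]
\end{lemma}

\begin{proof}
Put $S=N\eta^2D^2$, $\bar v=\sum_{k<N}w_{k+1}v_k$ and $\bar e=\sum_{k<N}w_{k+1}e_k$. By \eqref{eq:weights} and $1/d\le\rho_i/2$,
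\[
(1-\rho_i)w_{k+1}\le w_k-\tfrac{\rho_i}{2}w_{k+1}\quad(i=1,2),
\qquad
\sum_{k<N}w_{k+1}\eta_k^2D^2\le S .
\]
Multiply \eqref{eq:v}, \eqref{eq:e} and \eqref{eq:h} by $w_{k+1}$ and sum over $k<N$. Telescoping in the first two sums and Cauchy--Schwarz in the third give
\begin{align*}
v_N-w_0v_0+\tfrac{\rho_2}{2}\bar v&\le ES,\\
e_N-w_0e_0+\tfrac{\rho_1}{2}\bar e&\le A\bar v+BS+NC,\\
\sum_{k<N}w_{k+1}(h_{k+1}-h_k+\eta_kG_k)&\le\sqrt{S\bar e}+\tfrac L2S .
\end{align*}
Substituting the first line into the second, we get
\begin{equation}\label{eq:ebar}
\bar e\le\frac{2}{\rho_1}(w_0e_0-e_N)+\frac{4A}{\rho_1\rho_2}(w_0v_0-v_N)+4QS+\frac{2NC}{\rho_1}.
\end{equation}
By \eqref{eq:M}, the first two terms on the right add up to $4H(w_0u_0-u_N)$, and the last two add up to at most $4H^2S$. Hence, by AM--GM,
\[
\sqrt{S\bar e}\le HS+\frac{\bar e}{4H}\le w_0u_0-u_N+2HS .
\]
Substituting this into the third line proves the lemma.
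\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Take $N=K+1$, $\eta=\eta_K$ and $w_k=\prod_{j=k}^{K}(1-\eta_j)$, so that $w_k=(1-\eta_k)w_{k+1}$. The first condition in \eqref{eq:weights} holds because $\eta_k\le1/d$. For the second, note that $2/\eta_k$ grows by at most $1$ per step. So for $1\le k\le K$ and $t=2/\eta_k\ge4$,
\begin{equation}\label{eq:slow}
\frac{w_k\eta_{k-1}^2}{w_{k+1}\eta_k^2}
=(1-\eta_k)\frac{\eta_{k-1}^2}{\eta_k^2}
\le\frac{t(t-2)}{(t-1)^2}\le1 .
\end{equation}
Thus $w_{k+1}\eta_k^2$ is non-decreasing in $k$, and its last value is $\eta^2$.

By convexity $G_k\ge h_k$, so the $k$th term of the sum in Lemma~\ref{lem:sum} is at least $w_{k+1}h_{k+1}-w_kh_k$. These terms telescope to $h_N-w_0h_0$, and the lemma yields
\begin{equation}\label{eq:general}
\EE\, r_{K+1}\le w_0\,\EE\, r_0+(K+1)\eta_K^2D^2\big(\tfrac L2+2\sqrt Q\big)+2(K+1)\eta_KD\sqrt{C/\rho_1}.
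\end{equation}
The first $k_0$ steps equal $1/d$, so $w_0\le(1-1/d)^{k_0}\le\exp(-K/(2d))$. The number $2/\eta_K$ equals $2d$ if $K\le d$ and $2d+\lfloor K/2\rfloor$ otherwise, so $\eta_K\le4/(K+d)$. Insert these two bounds and $K+1\le\min(K+d,\,2K)$ into \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nonconvex}]
Take $N=K$ and $w_k=1$ for all $k$. Then \eqref{eq:weights} holds and $N\eta^2=1$, so Lemma~\ref{lem:sum} reads
\[
\frac{1}{\sqrt K}\sum_{k<K}G_k\le\EE\, r_0-\EE\, r_K+D^2\big(\tfrac L2+2\sqrt Q\big)+2D\sqrt{KC/\rho_1}.
\]
Use $r_K\ge0$ and divide by $\sqrt K$. The first inequality of the theorem holds because a minimum is at most an average.
\end{proof}

\subsection{Additional remarks}

The proofs are complete. We record two by-products.

\begin{remark}[The original coefficients]
The theorems of \citet{nazykov2024} ask only for some $M_1,M_2>0$, but our calculation also covers the particular values chosen in their proofs. In the non-convex case those values are at least \eqref{eq:M}, so Theorem~\ref{th:nonconvex} applies to them directly. In the convex case they are $2\lambda/\rho_1$ and $4\lambda A/(\rho_1\rho_2)$, where
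\[
\lambda^{-2}=\frac{2B}{\rho_1}+\frac{4AE}{\rho_1\rho_2}+\frac{2K(K+d)C}{\rho_1D^2}.
\]
To obtain them, follow \eqref{eq:ebar} by $\sqrt{S\bar e}\le S/(4\lambda)+\lambda\bar e$. Since $S\le16D^2/(K+d)$ and $N\le2K$, the term $2HS$ in Lemma~\ref{lem:sum} is replaced by
\[
\frac{S}{4\lambda}+\lambda\Big(4QS+\frac{2NC}{\rho_1}\Big)\le\frac{36D^2}{\lambda(K+d)},
\]
and \eqref{eq:original} follows for these coefficients too.
\end{remark}

\begin{remark}[Other schedules]
Inequality \eqref{eq:general} uses only that $\eta_k\le1/d$ and that $2/\eta_k$ grows by at most $1$ per step. It therefore applies to the horizon-free steps $\eta_k=2/(2d+k)$, which \citet{nandhan2026} use for convex objectives. For these steps \eqref{eq:weights} gives $w_0\le w_1\le\eta_K^2/\eta_0^2$. Hence Theorem~\ref{th:convex} holds with $\big(2d/(2d+K)\big)^2$ in place of the exponential.
\end{remark}

\end{document}
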